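# How Much Independence Does List Learning with Attribute Noise Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheraghchi, Grigorescu, Juba, Wimmer and Xie (AISTATS 2021) list learn $k$-conjunctions under unknown product attribute noise with $k^{(1+o(1))k}$ hypotheses, provided that the ground-truth distribution is $t$-wise independent for some $t\ge2$. We determine how far this can be improved. For every constant $t$, a learner with $\exp(k^{o(1)})$ examples needs $k^{(1-O(\epsilon))k}$ hypotheses to reach error $\epsilon$, whatever their representation. For growing $t\approx\alpha\log k/\log\log k$, we prove matching bounds with two phase transitions. For $\alpha<1/2$ the optimal list size is $k^{\Theta(k)}$, and we find the exact constant in the exponent. For $1/2\le\alpha<1$ it is $\exp(k^{2-2\alpha+o(1)})$. For $\alpha>1$ one hypothesis suffices.

## 1 Introduction

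In PAC learning with attribute noise [SV88], the learner sees correct labels attached to corrupted examples, and its hypothesis is evaluated on uncorrupted examples. When every attribute has its own unknown noise rate, the data may fail to determine an accurate hypothesis [GS95]. Cheraghchi et al. [CGJWX21] therefore allow the learner to output a list, one member of which must be accurate.

Their main theorem concerns conjunctions of at most $k$ literals over $n$ attributes, under a ground-truth distribution that is $t$-wise independent for some $t\geq 2$. At constant accuracy and noise level, their algorithm takes $O(k^4\log n)$ examples, finds $O(k^2)$ candidate attributes, and lists all short conjunctions of the candidates. The list has size $k^{(1+o(1))k}$ for every $t$.

Their lower bound does not show that such a list is necessary. It has the form $2^{\Omega(k)}$, requires error below $1/(8k)$, and uses strongly correlated pairs of attributes. Thus it does not apply under the assumption made by the algorithm. In this work we ask whether the list can be shortened under that assumption, and how much independence makes a list unnecessary.

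### 1.1 The model

Fix constants $\epsilon,\nu\in(0,1/2)$. Logarithms are natural, asymptotic notation refers to $k\to\infty$, and implied constants may depend on the fixed parameters.

An *instance* consists of a distribution $D$ on $\{0,1\}^n$, a conjunction $c$ of at most $k$ literals, and noise rates $\nu_1,\dots,\nu_n\in[0,\nu]$. An example is a pair $(\tilde x,c(x))$, where $x\sim D$ and $\tilde x$ is obtained by flipping each $x_i$ independently with probability $\nu_i$. The law of this pair is the *observed distribution*. The error of $h:\{0,1\}^n\to\{0,1\}$ is $\Pr_D[h(x)\ne c(x)]$.

The instance is *$t$-wise independent* if every set of at most $t$ coordinates is independent under $D$. The marginals are arbitrary.

**Definition 1.1.** Let $L(k,t,N)$ be the least $\ell$ for which there is a randomized learner with the following guarantee. For every $n\ge 2$ and every $t$-wise independent instance, it takes $\lceil N\log n\rceil$ examples and outputs at most $\ell$ Boolean functions. With probability at least $2/3$, one of them has error at most $\epsilon$.

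Neither the running time nor the representation of the hypotheses is restricted.

### 1.2 Our results

Define
$$\rho(\epsilon)=\max_{\epsilon\le\pi\le1-\epsilon}\frac{\log(\pi+\epsilon)}{\log\pi}.$$
Then $0<\rho(\epsilon)<1$. Taking $\pi=1/e$ when $\epsilon\le 1/e$ shows that $\rho(\epsilon)\ge1-e\epsilon$.

Throughout, $\alpha\ge0$ is a constant, and $t=t(k)\geq 2$ and $N=N(k)$ satisfy
$$t=(\alpha+o(1))\frac{\log k}{\log\log k},\qquad k^3\le N\le\exp(k^{o(1)}).\tag{1}$$
In particular $t!=k^{\alpha+o(1)}$, and $C^t=k^{o(1)}$ for every constant $C>0$.

**Theorem 1.2** (Theorems 2.8 and 3.2). *Assume (1), and write $L=L(k,t,N)$.*

1. *If $\alpha<1/2$ and $t\to\infty$, then $\log L=\big(\rho(\epsilon)(1-2\alpha)+o(1)\big)k\log k$. The lower bound also holds for bounded $t$.*
2. *If $1/2\le\alpha<1$, then $\log L=k^{2-2\alpha+o(1)}$.*
3. *If $\alpha>1$, then $L=1$ for all large $k$.*

Consequently, the exponent in the list size of [CGJWX21] is optimal up to a factor $1-e\epsilon$, even for improper learners with far more data.

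**Corollary 1.3.** *For every fixed $t\ge2$ and $\delta>0$ there is $\zeta>0$ such that $L(k,t,\exp(k^\zeta))\ge k^{(\rho(\epsilon)-\delta)k}$ for all large $k$.*

Some bound on the number of examples is needed in Theorem 1.2.

**Theorem 1.4** (Theorem 3.3, informal). *If $\alpha>1/2$, then the observed distribution of a $t$-wise independent instance determines an accurate hypothesis.*

For $1/2<\alpha<1$, this separates the combinatorial question of [CGJWX21] from learning with a bounded sample. A list of size one exists for each observed distribution, yet a learner with $\exp(k^{o(1)})$ examples needs $\exp(k^{\Omega(1)})$ hypotheses.

### 1.3 Further discussion of related work

The closest work is [CGJWX21], and we know of no earlier growing lower bound on list size under its independence assumption. The idea of trading randomness in the distribution for randomness in the noise appears in [GS95, CGJWX21]. Our algorithm is a version of the label-sensitivity filter of [CGJWX21]. We analyze it by truncated inclusion–exclusion, a standard tool for limited independence [LN90, EGLNV92].

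The lower bounds use the following known ideas.

- Our perturbation is a dual polynomial for OR supported on squares [Špa08], with an initial interval of nodes added as in [BKT18].
- Bit-flip noise hides signed measures with many vanishing moments. This underlies the lower bounds for population recovery [DOS17, PSW17].
- Approximate limited independence can be corrected to exact independence [AGM03, RX10].
- One counting argument uses the core extraction of [ALWZ21] and the posterior resampling of [MNSZ22]. The other uses the entropy monotonicity behind Han's inequality [Han78].

### 1.4 Highlights of techniques

**The lower bounds.** We hide the $k$ relevant attributes among $b$ decoys. A relevant attribute violates the conjunction with probability about $1/k$ and is observed through noise of rate $\nu$. A decoy is noiseless but already looks like a noisy relevant attribute.

In a product distribution the decoys are independent of the label, which exposes them. To conceal them, we must change their joint law on the positive examples by a relative amount of about $\sqrt b/k$. We compensate on the negative examples with a perturbation that preserves all $t$-wise marginals and is almost erased by the noise.

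Examples with $t$ violations have probability about $1/t!$, and this limits the size of the perturbation. We can therefore afford $b\approx(k/t!)^2=k^{2-2\alpha+o(1)}$ decoys. The transitions occur at $b\approx k$ and $b\approx1$. We then show that an arbitrary hypothesis is accurate for very few placements of the decoys.

**The upper bounds.** Under $t$-wise independence, the covariances between the label and the irrelevant attributes have Euclidean norm at most about $1/t!$. Hence at most about $(k/t!)^2$ irrelevant attributes pass the filter, which matches the construction.

### 1.5 Open Problems

For $t=2$, the constant in front of $k\log k$ lies between $\rho(\epsilon)$ and $1$.

**Question 1.** What is this constant for each fixed $t$?

Our hard instances have very close observed distributions, but we do not make them identical.

**Question 2.** With unlimited examples, can the condition $\alpha>1/2$ in Theorem 1.4 be weakened?

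## 2 Lower Bounds

In this section we assume (1) with $\alpha<1$, and $k$ is large. We identify strings with sets and write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure. Let $B_q^I$ be the product distribution on $\{0,1\}^I$ with all means equal to $q$.

Fix a constant $\lambda>0$, and put $p=\lambda/k$, $\theta=1-2\nu$ and $n=k+b$. For a $k$-set $S\subseteq[n]$, define
$$c_S(x)=\bigwedge_{i\in S}\neg x_i,\qquad R_S=B_p^S\times B_\nu^{[n]\setminus S}.$$
The instance indexed by $S$ has target $c_S$, noise rate $\nu$ on $S$, and noise rate $0$ elsewhere. Complementing all attributes would make the targets monotone. The ground-truth distribution comes from the following proposition.

**Proposition 2.1.** *There is $b_0=k^{2-2\alpha-o(1)}$ such that, for every $1\le b\le b_0$, there are $t$-wise independent distributions $D_S$, $S\in\binom{[n]}k$, with the following properties, uniformly in $b$ and $S$.*

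*(a) $\|D_S-R_S\|=o(1)$.*

*(b) The observed distributions of any two of these instances are at $\ell_1$ distance $O(N^{-4})$.*

We use the parameters
$$s=t+2,\qquad r=\lceil\log N\rceil,\qquad a=\lceil(4+11/\lambda)^s\log k\rceil,$$
$$w_*=ar^2,\qquad \eta=\frac1{a\,s!},\qquad b_0=\left\lfloor\Big(\frac{\eta k}{a r w_*}\Big)^2\right\rfloor.$$
The numbers $a,r,w_*$ are $k^{o(1)}$, so $b_0$ has the stated size. Also $a\ge4s$, $r\ge3\log k$ and $n\le k^3$.

### 2.1 A perturbation hidden by the noise

Let $\mathcal W=\{aj^2:1\le j\le r\}$.

**Claim 2.2.** *There is a real function $\Delta$ supported on $\{0,\dots,s\}\cup\mathcal W$ such that $\Delta(0)=1$ and $\sum_w\Delta(w)f(w)=0$ for every polynomial $f$ of degree less than $r+s$. Moreover,*
$$|\Delta(w)|\le2\binom sw\quad(0\le w\le s),\qquad|\Delta(w)|\le2\,s!\,(2/w)^s\quad(w\in\mathcal W).$$

The proof is in Appendix A. Since $a\ge4s$, these bounds give $\sum_w|\Delta(w)|\le2^{s+1}+2\le k$.

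Define a signed measure on $\{0,1\}^S$ by $\psi(x)=\Delta(|x|)/\binom k{|x|}$. Let $T$ be the operator on measures that applies noise of rate $\nu$ to the coordinates in $S$. It does not increase $\ell_1$ norms.

**Lemma 2.3.** *We have $\sum_x\psi(x)f(x)=0$ for every polynomial $f$ of degree at most $t$, and $\|T\psi\|\le e^{-4r}$.*

*Proof.* For $I\subseteq S$ with $|I|=d$,
$$\sum_{x\supseteq I}\psi(x)=\binom kd^{-1}\sum_w\Delta(w)\binom wd.\tag{2}$$
This vanishes for $d<r+s$, which proves the first assertion.

Put $\phi_i=(\tilde x_i-\nu)/\sqrt{\nu(1-\nu)}$ and $\sigma=\theta/\sqrt{\nu(1-\nu)}$. The noisy version of a fixed string $x$ has density $\prod_{i\in x}(1+\sigma\phi_i)$ with respect to $B_\nu^S$. Hence, in the density of $T\psi$, the coefficient of $\prod_{i\in I}\phi_i$ is $\sigma^d$ times (2). These products are orthonormal under $B_\nu^S$. By Cauchy–Schwarz and Parseval,
$$\|T\psi\|^2\le k^2\sum_{d=r}^{w_*}\sigma^{2d}\frac{\binom{w_*}d^2}{\binom kd}\le k^2\sum_{d\ge r}\Big(\frac{\sigma^2w_*^2}k\Big)^d\le2k^{2-r/2}\le e^{-8r}.\qquad\square$$

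### 2.2 A mixture that dominates the perturbation

The distribution $B_p^S$ has too little mass on the levels in $\mathcal W$ to absorb the perturbation. We add mass there without changing low moments.

Let $\omega_w=w(2/w)^s$ for $w\in\mathcal W$. Since $\sum_{w\in\mathcal W}1/w\le2/a$, we have $\sum_w\omega_w=o(1)$. Write $\delta_u$ for the point mass at $u$.

**Lemma 2.4.** *There is a finitely supported signed measure $\mu_0$ on $[0,\lambda]$ with $\|\mu_0\|=o(1)$ such that*
$$\mu=\delta_\lambda+\sum_{w\in\mathcal W}\omega_w\delta_w+\mu_0$$
*satisfies $\int f\,d\mu=f(\lambda)$ for every polynomial $f$ of degree at most $t$. In particular, $\|\mu\|\le2$.*

*Proof.* Let $\ell_0,\dots,\ell_t$ be the Lagrange polynomials for the nodes $u_i=\lambda i/t$, and set
$$\mu_0=-\sum_{w\in\mathcal W}\omega_w\sum_{i=0}^t\ell_i(w)\delta_{u_i}.$$
The moment identity is the interpolation formula. For $w\ge\lambda$,
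$$\sum_i|\ell_i(w)|\le\sum_i\frac{(wt/\lambda)^t}{i!(t-i)!}=\frac{(2wt/\lambda)^t}{t!}\le(2ew/\lambda)^t.$$
As $s=t+2$, it follows that
$$\|\mu_0\|\le2^s(2e/\lambda)^t\sum_{w\in\mathcal W}\frac1w\le\frac{8(4e/\lambda)^t}{a}=o(1).\qquad\square$$

For $0\le u\le w_*$, put
$$P_u=B_{u/k}^S,\qquad Q_u=B_{\nu+\theta u/k}^{[n]\setminus S}.$$
Thus $R_S=P_\lambda\times Q_0$. Let $\mathcal Z$ be the set of $z\in\{0,1\}^{[n]\setminus S}$ with $\big||z|-\nu b\big|\le2r\sqrt b$.

**Claim 2.5.** *For $0\le u\le w_*$, we have $Q_u(\mathcal Z^c)\le2e^{-2r^2}$. For $z\in\mathcal Z$, we have $|Q_u(z)-Q_0(z)|\le\eta Q_0(z)$.*

*Proof.* Put $q=\theta u/k$, so that $q\sqrt b\le\eta/(ar)\le1$. The mean of $|z|$ under $Q_u$ is within $\sqrt b$ of $\nu b$, and Hoeffding's inequality gives the first bound. For $z\in\mathcal Z$, Taylor expansion gives
$$\log\frac{Q_u(z)}{Q_0(z)}=\frac{q(|z|-\nu b)}{\nu(1-\nu)}+O(q^2b)=O(\eta/a)=o(\eta).\qquad\square$$

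### 2.3 The indistinguishable instances

*Proof of Proposition 2.1.* Write a point of the cube as $(x,z)$, where $x$ is indexed by $S$ and $z$ by its complement. Define
$$M(x,z)=\int P_u(x)Q_u(z)\,d\mu(u),\qquad \pi_0=\int(1-u/k)^k\,d\mu(u),$$
$$g(z)=\pi_0Q_0(z)-M(0,z),\qquad F(x,z)=\mathbf 1_{\mathcal Z}(z)\big(M(x,z)+\psi(x)g(z)\big).$$
Since $g=\int(1-u/k)^k(Q_0-Q_u)\,d\mu(u)$, Claim 2.5 gives
$$|g(z)|\le2\eta Q_0(z)\quad(z\in\mathcal Z),\qquad\|\mathbf 1_{\mathcal Z^c}M\|\le4e^{-2r^2}.\tag{3}$$
We show that $F$ has the required properties up to a very small correction.

*Nonnegativity.* Let $\bar P=P_\lambda+\sum_{w\in\mathcal W}\omega_wP_w$. For $u\le\lambda$ we have $P_u\le(1-p)^{-k}P_\lambda=O(P_\lambda)$ pointwise. Lemma 2.4 and Claim 2.5 therefore give
$$M(x,z)=(1\pm o(1))\bar P(x)Q_0(z)$$
uniformly over all $x$ and all $z\in\mathcal Z$.

Next we check that $\eta|\psi|=o(\bar P)$ uniformly. Both measures are symmetric, so it suffices to compare their masses on each level $w$ in the support of $\Delta$.

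- If $w\le s$, then $P_\lambda$ gives level $w$ mass at least $e^{-\lambda}\lambda^w/(2\,w!)$, because $s^2=o(k)$. Also $\eta|\Delta(w)|\le2/(a\,w!)$. The ratio is at most $4e^\lambda\lambda^{-w}/a=o(1)$.
- If $w\in\mathcal W$, then $w$ is the mode of $\mathrm{Bin}(k,w/k)$. At least half of that distribution lies in $[0,2w]$, so the mode has mass at least $1/(6w)$. Thus $\bar P$ gives level $w$ mass at least $(2/w)^s/6$, and the ratio is at most $12/a=o(1)$.

Together with (3), this shows that, uniformly,
$$F(x,z)=(1\pm o(1))\,\mathbf 1_{\mathcal Z}(z)\bar P(x)Q_0(z).$$
Hence $F\ge0$ and $\|F-R_S\|=o(1)$.

*The observed measure.* Noise turns a bit of mean $u/k$ into a bit of mean $\nu+\theta u/k$. Therefore
$$TM=\int B_{\nu+\theta u/k}^{[n]}\,d\mu(u),$$
which does not depend on $S$. By (3) and Lemma 2.3, $\|TF-TM\|=O(e^{-4r})$.

The positive examples are those with $x=0$. Since $\psi(0)=1$, we have $F(0,z)=\pi_0\mathbf 1_{\mathcal Z}(z)Q_0(z)$. After noise, this part of $F$ is within $4e^{-2r^2}$ of $\pi_0B_\nu^{[n]}$, which again does not depend on $S$.

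The negative part is the total minus the positive part. Thus the labeled observed measure of $F$ is within $O(e^{-4r})$ of a signed measure that does not depend on $S$.

*Exact independence.* Let $\Pi=P_\lambda\times Q_\lambda$. For $I\subseteq[n]$, let $\chi_I$ be the product of the coordinates in $I$, each normalized to have mean $0$ and variance $1$ under $\Pi$. These functions form an orthonormal basis, and $|\chi_I|\le k^{|I|}$.

Suppose $|I|\le t$. The expectation of $\chi_I$ under $P_u\times Q_u$ is a polynomial in $u$ of degree at most $t$, so Lemma 2.4 gives $\sum M\chi_I=\mathbb E_\Pi\chi_I$. By Lemma 2.3, the term $\psi(x)\mathbf 1_{\mathcal Z}(z)g(z)$ contributes nothing to $f_I:=\sum F\chi_I$. Hence (3) gives
$$|f_\emptyset-1|\le4e^{-2r^2},\qquad|f_I|\le4e^{-2r^2}k^t\quad(1\le|I|\le t).$$
Put $\Phi=\sum_{1\le|I|\le t}f_I\chi_I$. Since $r\ge3\log k$ and $t=o(\log k)$, we have $|\Phi|\le4e^{-2r^2}(nk^2)^t\le e^{-4r}$. Define
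$$D_S=\frac{F+(e^{-4r}-\Phi)\Pi}{f_\emptyset+e^{-4r}}.$$
This is a probability distribution, and $\mathbb E_{D_S}\chi_I=0$ for $1\le|I|\le t$. Its marginals on at most $t$ coordinates therefore equal those of $\Pi$, so it is $t$-wise independent. Finally, $\|D_S-F\|=O(e^{-4r})=O(N^{-4})$, which gives (a) and (b). $\square$

### 2.4 One hypothesis is accurate for few instances

Write $\mathrm{err}_S(h)=\Pr_{x\sim R_S}[h(x)\ne c_S(x)]$. We first treat the case of many decoys.

**Lemma 2.6.** *Fix $\kappa\in(0,1)$ and $\epsilon'<\min\{e^{-\lambda},e^{-\kappa\lambda}-e^{-\lambda}\}$. For large $k$, every $n\ge2k$ and every $h$, the family $\mathcal G=\{S:\mathrm{err}_S(h)\le\epsilon'\}$ satisfies*
$$|\mathcal G|\le(\log k)^k\binom n{\lfloor(1-\kappa)k\rfloor}.$$

*Proof.* Assume $\mathcal G\neq\emptyset$. Let $\mathcal G_K=\{S\in\mathcal G:K\subseteq S\}$, and choose $K$ to maximize $(\log k)^{|K|}|\mathcal G_K|$. Then $|\mathcal G|\le(\log k)^k\binom n{k-|K|}$, so it suffices to show that $|K|>\kappa k$.

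Draw $S$ uniformly from $\mathcal G_K$, and put $A=S\setminus K$ and $m=k-|K|$. By maximality,
$$\Pr[I\subseteq A]\le(\log k)^{-|I|}\quad\text{for every }I.\tag{4}$$

Define $\nu'\in(0,1/2)$ by $(1-\nu')(1-p)=1-\nu$. Let $U$ contain each element outside $S$ independently with probability $\nu'$. Let $V\sim B_p^{[n]}$ be independent of $(S,U)$. Given $S$, the set $U\cup V$ has law $R_S$, and its label is $1$ exactly when $V\cap S=\emptyset$. We bound the error of any predictor that sees both $U$ and $V$.

Let $Z(U)$ be the fraction of members of $\mathcal G_K$ disjoint from $U$. Given $U$, the set $S$ is uniform among these members. Draw a conditionally independent copy $S'$, and put $A'=S'\setminus K$.

The law of $U$ has density $(1-\nu')^{-k}Z(U)\le2^kZ(U)$ with respect to $B_{\nu'}^{[n]}$. Thus $\Pr[Z(U)\le4^{-k}]\le2^{-k}$. For fixed $\delta>0$, (4) shows that at most a $2^k(\log k)^{-\delta k}$ fraction of $\mathcal G_K$ meets a given $A$ in $\delta k$ or more elements. Consequently,
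$$\Pr[|A\cap A'|\ge\delta k]\le2^{-k}+8^k(\log k)^{-\delta k}=o(1).$$

Let $X=\Pr[V\cap A=\emptyset\mid U,V]$. Since $\delta$ was arbitrary and $p=\lambda/k$,
$$\mathbb EX=(1-p)^m,\qquad\mathbb EX^2=\mathbb E(1-p)^{2m-|A\cap A'|}=(1-p)^{2m}+o(1).$$
So $X$ has variance $o(1)$. The conditional probability of label $1$ is $\mathbf 1[V\cap K=\emptyset]\,X$. Hence
$$\begin{aligned}\epsilon'\ge\mathbb E_S\,\mathrm{err}_S(h)&\ge\mathbb E\big[\mathbf 1[V\cap K=\emptyset]\min\{X,1-X\}\big]\\&=\min\big\{(1-p)^k,\ (1-p)^{|K|}-(1-p)^k\big\}\pm o(1).\end{aligned}$$
If $|K|\le\kappa k$, this contradicts the choice of $\epsilon'$. $\square$

When there are few decoys, any two targets share almost all their attributes, and we need a different argument.

**Lemma 2.7.** *Let $\lambda=\log2$ and fix $\epsilon'<1/2$. There is $\delta>0$ such that, if $b\to\infty$ and $b=o(k)$, then for large $k$ every $h$ has $\mathrm{err}_S(h)\le\epsilon'$ for at most an $e^{-\delta b}$ fraction of the sets $S$.*

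*Proof.* Choose $\delta>0$ with $1/2-2\sqrt\delta>\epsilon'$. Suppose that the family $\mathcal G$ of such sets has size at least $e^{-\delta b}\binom nb$. Draw $S$ uniformly from $\mathcal G$, and let $J_1,\dots,J_b$ be a random ordering of its complement. With $H$ denoting entropy, put
$$d_m=\log n-H(J_m\mid J_1,\dots,J_{m-1}).$$
The $d_m$ are nonnegative, and they are nondecreasing by exchangeability. Moreover,
$$\sum_{m=1}^b d_m=b\log n-\log(b!\,|\mathcal G|)\le\delta b+b\log(n/k)\le2\delta b.$$
Thus $d_m\le8\delta$ for $m\le3b/4$.

To sample $x\sim R_S$, draw independent $Y\sim\mathrm{Bin}(b,\nu)$ and $W\sim\mathrm{Bin}(k,p)$. Then take $\{J_1,\dots,J_Y\}$ together with $W$ random distinct elements of $S$. The label is $\mathbf 1[W=0]$.

Fix a constant $w$, and condition on $W=w$ and $Y=m$, where $m+w\le3b/4$. We make two replacements.

- Replace the $w$ elements of $S$ by independent uniform elements of $[n]$. This costs at most $w(b+w)/n=o(1)$ in total variation.
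- Replace those uniform elements by $J_{m+1},\dots,J_{m+w}$. The relative entropy of the new sequence with respect to the old one is $d_{m+1}+\dots+d_{m+w}\le8\delta w$. By Pinsker's inequality, this costs at most $2\sqrt{\delta w}$.

As $b\to\infty$, we have $Y+w\le3b/4$ with probability $1-o(1)$, and the laws of $Y+w$ and $Y$ are at distance $o(1)$. So the laws of $x$ given $W=w$ and given $W=0$ are at total variation distance at most $2\sqrt{\delta w}+o(1)$.

Since $\mathbb EW<1$, we can average over $w$. The pair $(x,W)$ is then within total variation distance $2\sqrt\delta+o(1)$ of a pair with independent components and the same law of $W$. As $\Pr[W=0]\to1/2$, we obtain $\mathbb E_S\,\mathrm{err}_S(h)\ge1/2-2\sqrt\delta-o(1)>\epsilon'$, a contradiction. $\square$

### 2.5 Putting everything together

**Theorem 2.8.** *Assume (1). If $\alpha<1/2$, then*
$$\log L(k,t,N)\ge\big(\rho(\epsilon)(1-2\alpha)-o(1)\big)k\log k.$$
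*If $1/2\le\alpha<1$, then $\log L(k,t,N)\ge k^{2-2\alpha-o(1)}$.*

*Proof.* Run an optimal learner on one fixed instance from Proposition 2.1. By (b), its whole sample is within distance $O(N^{-3}\log n)=o(1)$ of a sample from any of the other instances. So for every $S$, its list contains a hypothesis accurate for $(D_S,c_S)$ with probability at least $1/2$.

By averaging and (a), there is one list of size at most $L=L(k,t,N)$ with the following property. For at least half of all $S$, it contains an $h$ with $\mathrm{err}_S(h)\le\epsilon+o(1)$.

Suppose $\alpha<1/2$, and fix $0<\kappa<\rho(\epsilon)$. By continuity there is $\pi\in(\epsilon,1-\epsilon)$ with $\pi^\kappa>\pi+\epsilon$. Take $\lambda=\log(1/\pi)$ and $b=b_0$. Lemma 2.6 applies with some $\epsilon'>\epsilon$ and yields
$$\log L\ge\log\frac{\binom nk}{2(\log k)^k\binom n{\lfloor(1-\kappa)k\rfloor}}\ge\kappa k\log(n/k)-O(k\log\log k).$$
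Here $n/k=k^{1-2\alpha-o(1)}$. Letting $\kappa$ approach $\rho(\epsilon)$ proves the first bound.

If $1/2\le\alpha<1$, take $\lambda=\log2$ and $b=\min\{b_0,\lfloor k/\log k\rfloor\}=k^{2-2\alpha-o(1)}$. Lemma 2.7, with any $\epsilon'\in(\epsilon,1/2)$, gives $L\ge e^{\delta b}/2$. $\square$

*Proof of Corollary 1.3.* If it failed, there would be a rapidly increasing sequence $k_m$ on which the bound fails with $N=\exp(k_m^{1/m})$. Put $N=k^3$ for all other $k$. This function satisfies (1), contradicting Theorem 2.8 with $\alpha=0$. $\square$

## 3 Upper Bounds

### 3.1 Definitions and some basic facts

Consider any $t$-wise independent instance. We use the following notation.

- $S$ is the set of variables of the target, $y$ is the label, and $\pi=\Pr[y=1]$.
- For $i\in S$, $X_i$ indicates that the literal on $x_i$ is false, and $p_i=\mathbb EX_i$.
- $\gamma_j=\mathrm{Cov}(y,\tilde x_j)$, which depends only on the observed distribution.

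For $i\in S$, a direct computation gives
$$\gamma_i=\pm(1-2\nu_i)\pi p_i,\tag{5}$$
where the sign is that of the literal. By pairwise independence and Chebyshev's inequality, $\pi\sum_{i\in S}p_i\le1$. Thus $\pi\ge\epsilon/2$ implies $\sum_{i\in S}p_i\le\Lambda:=2/\epsilon$.

**Lemma 3.1.** *Let the attributes be $t$-wise independent, with $t\ge2$. Let $f=\prod_{i\in K}(1-X_i)$ be a conjunction with $\sum_{i\in K}p_i\le\Lambda$. Then*
$$\text{(a)}\ \ \Big|\mathbb Ef-\prod_{i\in K}(1-p_i)\Big|\le\frac{2\Lambda^t}{t!},\qquad\text{(b)}\ \ \Big(\sum_{j\notin K}\mathrm{Cov}(f,\tilde x_j)^2\Big)^{1/2}\le\frac{\Lambda^{t-2}}{(t-2)!}.$$

*Proof.* Put $W=\sum_{i\in K}X_i$ and $G_m=\sum_{d<m}(-1)^d\binom Wd$. The Bonferroni inequalities give $|f-G_m|\le\binom Wm$. For $m\le t$ we have $\mathbb E\binom Wm\le\Lambda^m/m!$. Part (a) follows because $\mathbb EG_t$ is the same as under full independence.

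For (b), let $Z=\sum_{j\notin K}v_j(\tilde x_j-\mathbb E\tilde x_j)$, where $v$ is a unit vector. Then $\mathbb E[G_{t-2}Z]=0$. After conditioning on any $t-2$ attributes in $K$, the bits $\tilde x_j$ with $j\notin K$ are still pairwise independent, with unchanged means. The conditional expectation of $|Z|$ is therefore at most $1$. Hence
$$|\mathbb E[fZ]|\le\mathbb E\Big[\binom W{t-2}|Z|\Big]\le\sum_{I\subseteq K,\,|I|=t-2}\ \prod_{i\in I}p_i\le\frac{\Lambda^{t-2}}{(t-2)!}.$$
Maximizing over $v$ proves (b). $\square$

### 3.2 A matching learner

**Theorem 3.2.** *The upper bounds in Theorem 1.2 hold with $N=k^3$. The list consists of conjunctions and constants, and it is computed in time polynomial in $n$, $k$ and its size.*

Set $\tau=1/(k\log k)$ and
$$b_1=\left\lfloor\Big(\frac{2\Lambda^{t-2}}{\tau\,(t-2)!}\Big)^2\right\rfloor\le k^{2-2\alpha+o(1)}.$$
Fix $\kappa\in(\rho(\epsilon),1)$.

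**Algorithm.**

1. Compute empirical estimates $\hat\pi$ and $\hat\gamma_1,\dots,\hat\gamma_n$.
2. Let $C=\{j:|\hat\gamma_j|\ge\tau\}$. Give each $j\in C$ the literal whose sign is that of $\hat\gamma_j$.
3. If $\hat\pi<3\epsilon/4$ or $|C|>k+b_1$, output the constant $0$ and stop.
4. If $\alpha\ge1/2$, output every conjunction obtained from $C$ by deleting at most $b_1$ literals.
5. If $\alpha<1/2$, output both constants and every conjunction of at most $\lceil\kappa k\rceil$ literals from $C$.

*Proof of Theorem 3.2.* By Hoeffding's inequality and a union bound, all estimates are within $\tau/2$ with probability $1-o(1)$. Assume this event.

If $\hat\pi<3\epsilon/4$, the constant $0$ is accurate. Otherwise $\pi\ge\epsilon/2$, and Lemma 3.1(b) gives $|C\setminus S|\le b_1$. In particular, the algorithm passes step 3.

By (5), the literals on $C\cap S$ have the correct signs, and each $i\in S\setminus C$ has $p_i=O(\tau)$. Deleting the literals outside $C$ from any subconjunction of the target therefore changes it with probability $O(k\tau)=o(1)$.

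Suppose $\alpha\ge1/2$. The list contains the conjunction on $C\cap S$, which has error $o(1)$. Its size is at most $(k+b_1+1)^{b_1}$. This is at most $\exp(k^{2-2\alpha+o(1)})$, and it equals $1$ for large $k$ when $\alpha>1$.

Now suppose $\alpha<1/2$ and $t\to\infty$. The list has size at most
$$2+\sum_{i\le\lceil\kappa k\rceil}\binom{k+b_1}i\le\exp\big((\kappa(1-2\alpha)+o(1))k\log k\big).$$
If $\pi\notin[\epsilon,1-\epsilon]$, a constant is accurate. Otherwise, let $K$ consist of the $\lceil\kappa|S|\rceil$ elements of $S$ with the largest $p_i$. Then
$$\prod_{i\in K}(1-p_i)\le\Big(\prod_{i\in S}(1-p_i)\Big)^\kappa.$$
By Lemma 3.1(a), applied to $K$ and to $S$, the conjunction on $K\cap C$ has error at most $\pi^\kappa-\pi+o(1)$.

On $[\epsilon,1-\epsilon]$ we have $\pi^{\rho(\epsilon)}-\pi\le\epsilon$, and $\pi^{\rho(\epsilon)}-\pi^\kappa$ is bounded below by a positive constant. The error is therefore at most $\epsilon$ for large $k$. Letting $\kappa$ approach $\rho(\epsilon)$ completes the proof. $\square$

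### 3.3 Identifiability from the observed distribution

**Theorem 3.3.** *Let $\alpha>1/2$ and let $k$ be large. For every observed distribution, there is one hypothesis that has error at most $\epsilon$ in all $t$-wise independent instances producing it.*

*Proof.* If $\pi\le\epsilon$, use the constant $0$. Otherwise take two such instances, and mark the quantities of the second with primes. Delete from each target the literals that are almost surely true in its instance. It suffices to show that the resulting conjunctions are equal.

Put $K=S\cap S'$, $A=S\setminus S'$ and $A'=S'\setminus S$. By (5), the targets have the same literals on $K$. They also have the same noise rates on $K$, since each rate is the probability that the literal is false in a noisy positive example. Noise of rate below $1/2$ is an invertible linear map on measures. So $(x_K,\tilde x_{[n]\setminus K},y)$ has the same law in both instances.

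Let $f$ be the common conjunction on $K$, and put $v_j=\mathrm{Cov}(f-y,\tilde x_j)$ for $j\in A'$. We estimate this vector in each instance. Conditioning on one attribute leaves the others $(t-1)$-wise independent with unchanged marginals, so Lemma 3.1 applies after such conditioning.

In the second instance, Lemma 3.1(a) gives
$$\mathrm{Cov}(f,X'_j)=p'_j\big(\mathbb E[f\mid X'_j=1]-\mathbb Ef\big)=o(p'_j).$$
Together with (5), this yields $|v_j|\ge(1-2\nu)\epsilon p'_j/2$.

In the first instance, write $f-y=\sum_{i\in A}X_if_i$, where $f_i=f\prod_{l\in A,\,l<i}(1-X_l)$. Then
$$v_j=\sum_{i\in A}p_i\,\mathrm{Cov}(f_i,\tilde x_j\mid X_i=1).$$
With $p_A=(p_i)_{i\in A}$, Lemma 3.1(b) gives
$$\|v\|_2\le\frac{\Lambda^{t-3}}{(t-3)!}\,\|p_A\|_1\le k^{1/2-\alpha+o(1)}\|p_A\|_2.$$

Since $\alpha>1/2$, the two estimates imply $\|p'_{A'}\|_2\le\frac12\|p_A\|_2$ for large $k$. By symmetry, $\|p_A\|_2\le\frac12\|p'_{A'}\|_2$, so both norms are zero. All remaining $p_i$ and $p'_j$ are positive, and hence $A=A'=\emptyset$. $\square$

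## References

[AGM03] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[BKT18] M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.

[CGJWX21] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, N. Xie. List learning with attribute noise. *AISTATS*, 2021. arXiv:2006.06850.

[DOS17] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

[EGLNV92] G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Approximations of general independent distributions. *STOC*, 1992.

[GS95] S. Goldman, R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 1995.

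[Han78] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

[LN90] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.

[PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017. arXiv:1702.05574.

[RX10] R. Rubinfeld, N. Xie. Testing non-uniform $k$-wise independent distributions over product spaces. *ICALP*, 2010.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[SV88] G. Shackelford, D. Volper. Learning $k$-DNF with noise in the attributes. *COLT*, 1988.

## Appendix A. Proof of Claim 2.2

Let $\mathcal V=\{1,\dots,s\}\cup\mathcal W$, a set of $r+s$ nodes. Put $\Delta(0)=1$ and
$$\Delta(w)=-\prod_{v\in\mathcal V\setminus\{w\}}\frac v{v-w}\qquad(w\in\mathcal V).$$
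The vanishing of $\sum_w\Delta(w)f(w)$ is the Lagrange interpolation formula for $f(0)$.

For $1\le w\le s$, the factors with $v\le s$ have product $\binom sw$ in absolute value. Since $a\ge4s$, the other factors contribute
$$\prod_{j=1}^r\Big(1-\frac w{aj^2}\Big)^{-1}\le\Big(1-\frac{2s}a\Big)^{-1}\le2.$$

For $w=aj^2$, the factors with $v\le s$ contribute at most $s!\,(2/w)^s$ in absolute value. The other factors contribute
$$\prod_{1\le i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le2.\qquad\square$$
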